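\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dbf}{\mathbf{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{The Metric Dimension of Stochastic Block Models\\ on Both Sides of the Connectivity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The metric dimension of a network is the least number of landmarks whose graph distances identify every node. We determine it up to a factor $1+o(1)$ for Stochastic Block Models with a fixed number of communities of comparable sizes and with comparable edge probabilities tending to zero, at every density that is separated from the connectivity threshold by a constant factor. Above the threshold it is given by an explicit convex program in the community labels and degrees. When expected degrees are at least $\ln^2 n$, the program reduces to $\ln(n\gamma)/\gamma$, where $\gamma$ is the value of a zero-sum game played on the communities. Below the threshold it is given by a count of pendant paths and path components, which we evaluate. For the Erd\H{o}s--R\'enyi graph these results supply the leading constants for polynomial, logarithmic and supercritical bounded degrees. For that graph we also show that the metric dimension has order $\ln n$ when the expected degree $d$ satisfies $1\ll d-\ln n\le\ln\ln n$, and we identify the constant when $\log_d n$ stays away from the integers.
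\end{abstract}

\noindent\textbf{Key words.} connectivity threshold, Erd\H{o}s--R\'enyi model, metric dimension, multilateration, resolving set, stochastic block model

\smallskip
\noindent\textbf{AMS subject classifications.} 05C80, 05C12, 60C05

\section{Introduction}

A receiver in the plane can work out where it is from its distances to three beacons that are not collinear. On a network the beacons are nodes, distance is the length of a shortest path, and the number of beacons needed depends on the network.

Let $G=(V,E)$ be a graph with distance matrix $\Dbf$, where $\Dbf(u,v)=\infty$ for nodes in different components. A node $r$ \emph{ties} two distinct nodes $u,v$ if $\Dbf(u,r)=\Dbf(v,r)$, and \emph{separates} them otherwise. A set $R$ of nodes, called landmarks, is \emph{resolving} if it separates every pair. The least size of such a set is the \emph{metric dimension} $\beta(G)$~\cite{HM,Slater}. Resolving sets are used to locate the source of a spreading process and to represent nodes as numerical vectors; see the survey~\cite{TFL}. Computing $\beta(G)$ is NP-hard~\cite{KRR}, so it is natural to ask for its value on random ensembles.

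Most is known about the Erd\H{o}s--R\'enyi graph $G_{n,p}$, with $d=np$. Bollob\'as, Mitsche and Pra{\l}at~\cite{BMP} found the order of $\beta(G_{n,p})$ for $d\gg\ln^5n$, and the leading constant on part of that range. Their bounds differ by a constant factor when $d=n^y$ and $1/y$ is not an integer. D\'iaz, Hartle and Moore~\cite{DHM} gave upper and lower bounds down to $d=A\ln n$, which do not match to first order. Mitsche and Ru\'e~\cite{MR} treated constant $d<1$, where the graph is nearly a forest. Komj\'athy and \'Odor~\cite{KO} proved laws of large numbers for several families of random trees.

The Stochastic Block Model (SBM) splits $n$ nodes into communities $V_1,\dots,V_c$ and joins $u\in V_i$ to $v\in V_j$ with probability $P_{i,j}$, independently over pairs. Tillquist and Lladser~\cite{TL} began the study of its metric dimension. Their MINE algorithm solves an integer program that says how many random landmarks to draw from each community. That program uses only the adjacency matrix. It yields an upper bound, and leaves open both the true value of $\beta$ and the best way to divide the landmarks.

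We answer these questions to first order when community sizes are comparable, edge probabilities are comparable and tend to zero, and the density is a constant factor away from the connectivity threshold. There is no restriction on the diameter. Above the threshold, a program in the spirit of MINE is asymptotically exact (Theorem~\ref{thm:above}). It differs from MINE in three ways: it accounts for paths of all lengths, it charges the square root of the number of unresolved pairs, and it tells nodes apart by their degrees. Below the threshold, the formula for trees is asymptotically exact, even when there is a giant component (Theorem~\ref{thm:below}). Just past the threshold, nodes of very small degree become good landmarks, and $\beta(G_{n,p})$ has order $\ln n$ (Theorem~\ref{thm:at}).

Neighborhood growth estimates, random landmarks and a union bound over all candidate sets are used here as in~\cite{BMP,DHM}. The step of adding the few unresolved nodes is the classical one for dominating sets~\cite{AS}. The main new tools are for the lower bound. One is a collision estimate that holds for every set of landmarks, however they are placed (Lemma~\ref{lem:collide}). The other is a switching argument that turns this estimate into unresolved pairs among nodes of atypical degree (Lemma~\ref{lem:switch}).

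\section{Distance Matrix}

Write $n_i=|V_i|$, and let $\sigma(u)$ be the community of $u$. The parameters may depend on $n$. Throughout, $c$ is fixed and there is a constant $K$ such that
\begin{equation}\label{eq:model}
\min_i n_i\ge n/K,\qquad 0<\max_{i,j}P_{i,j}\le K\min_{i,j}P_{i,j},\qquad \max_{i,j}P_{i,j}\to0 .
\end{equation}
Let $M_{i,j}=P_{i,j}n_j$, $d_i=\sum_jM_{i,j}$ and $d_{\min}=\min_id_i$. The connectivity threshold is $d_{\min}\sim\ln n$. Let $d$ be the largest eigenvalue of $M$, and let $\phi$ be its positive right eigenvector with $\sum_in_i\phi_i^2=n$. Then $d_i=\Theta(d)$, $\phi_i=\Theta(1)$ and $d=o(n)$. The entries of $M$ have bounded ratios, so there is a constant $\rho<1$ with
\begin{equation}\label{eq:perron}
(M^t)_{i,j}=(1+O(\rho^t))\,d^t\phi_i\phi_jn_j/n .
\end{equation}

Let $g_l(u)$ be the number of neighbors of $u$ in $V_l$, and define
\[
x_u:=\frac{\sum_l g_l(u)\phi_l}{d\,\phi_{\sigma(u)}},\qquad
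\lambda_t(u,r):=x_ux_r\,(M^{t-1}P)_{\sigma(u),\sigma(r)} .
\]
In $G_{n,p}$ these are $\deg(u)/d$ and $x_ux_rd^t/n$. One should think of $e^{-\lambda_t(u,r)}$ as the probability that $\Dbf(u,r)>t$. Put
\[
h(\lambda):=-\tfrac12\ln\big(e^{-2\lambda}+(1-e^{-\lambda})^2\big),\qquad
H(u,r):=\sum_{t\ge1}h(\lambda_t(u,r)),
\]
and
\begin{equation}\label{eq:program}
\beta^*(G):=\min_{\mathbf k\in[0,\infty)^V}\Big\{\sum_{r}\mathbf k_r+\sum_{u}\exp\Big(-\sum_r\mathbf k_rH(u,r)\Big)\Big\}.
\end{equation}
This convex program sees $G$ only through the labels $\sigma(u)$ and the degrees $g_l(u)$. Setting every $x_u$ to one gives a $c\times c$ matrix and the value of its zero-sum game:
\[
H_{i,j}:=\sum_{t\ge1}h\big((M^{t-1}P)_{i,j}\big),\qquad
\gamma:=\max_{\nu}\min_i\sum_jH_{i,j}\nu_j ,
\]
where $\nu$ ranges over probability vectors. For random quantities, $\sim$ means that the ratio tends to one in probability. We abbreviate ``with high probability'' to w.h.p.

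\begin{theorem}\label{thm:above}
Assume \eqref{eq:model} and $\liminf d_{\min}/\ln n>1$. Then $\beta(G)\sim\beta^*(G)$. If also $d\ge\ln^2n$, then
\[
\beta(G)\sim\frac{\ln(n\gamma)}{\gamma}.
\]
\end{theorem}

\begin{theorem}\label{thm:at}
Let $G=G_{n,p}$ and $d=np$, where $d-\ln n\to\infty$ and $d-\ln n\le\ln\ln n$. Then $\beta(G)=\Theta(\ln n)$ w.h.p. If the distance from $\log_dn$ to the nearest integer is bounded away from zero, then $\beta(G)\sim\kappa\ln n$. Here $\kappa$ is the infimum of the total masses of the measures $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{eq:kappa}
\int h(xz)\,\nu(dz)\ge x(1-\ln x)\qquad\text{for all }0<x<e .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:below}
Assume \eqref{eq:model} and $\limsup d_{\min}/\ln n<1$. Let $(a_i)$ be the unique solution of the linear system $a_i=\sum_jM_{i,j}e^{-d_j}(1+a_j)$. Then
\[
\beta(G)\sim\sum_{i=1}^cn_i\Big[e^{-d_i}\Big(1+\frac{a_i-a_i^2}{2}\Big)+e^{-a_i}-1+a_i\Big].
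\]
\end{theorem}

It is enough to prove each statement along some subsequence of any given subsequence, and we pass to subsequences freely. The letter $C$ denotes a large constant that may change between uses. We write $B_t(S)$ and $\partial_tS$ for the sets of nodes at distance at most $t$, and exactly $t$, from a set $S$. To \emph{expose} $B_t(S)$ means to reveal, breadth first, all pairs with an endpoint in $B_{t-1}(S)$. The other pairs remain independent with their original probabilities.

\section{Stochastic Block Model Bounds}

In this section and the next we assume the hypotheses of Theorem~\ref{thm:above}, except where a lemma states its own. We may suppose that either $d\ge\ln^2n$ for all $n$, the \emph{dense} regime, or $d<\ln^2n$ for all $n$, the \emph{sparse} regime. We may also suppose that there are integers $\tau=\tau(n)\ge1$ with
\[
d^\tau/n\to0,\qquad d^{\tau+1}/n\to\theta\in(0,\infty].
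\]
Let $t_*=\tau+1$ if $\theta<\infty$, and $t_*=\tau$ otherwise. Set $\eps=d^{-1/4}$.

By Chernoff's bound, the expected number of nodes with degree outside $[d/C,Cd]$ is $o(1)$. So w.h.p.\ every $x_u$ is $\Theta(1)$ and every $\lambda_t$ is $\Theta(d^t/n)$. In the dense regime, w.h.p.\ $g_l(u)=(1+O(\eps))M_{\sigma(u),l}$ for all $u$ and $l$, so that $x_u=1+O(\eps)$.

\begin{lemma}\label{lem:H}
The following hold uniformly when $x_u,x_r=\Theta(1)$.
\begin{enumerate}
\item[(a)] $H\sim h(\lambda_\tau)+h(\lambda_{\tau+1})$. Moreover $H=O(1)$, $H=\Omega(d^{t_*}/n)$ and $H=\Omega(\ln d/d)$.
\item[(b)] Multiplying $x_u$ or $x_r$ by $1+o(1/\ln d)$ multiplies $H$ by $1+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h(\lambda)\sim\lambda$ at zero, $h(\lambda)\sim e^{-\lambda}$ at infinity, and $\lambda_{t+1}=\Theta(d\lambda_t)$. Levels below $\tau$ thus contribute $O(\lambda_\tau/d)$, and levels above $\tau+1$ contribute $e^{-\Omega(d)}$. Level $t_*$ contributes $\Omega(d^{t_*}/n)$. For the last bound in (a), use level $\tau+1$ if $\lambda_{\tau+1}\le\frac12\ln d$, and level $\tau$ otherwise. For (b), the terms with $\lambda_t>2\ln d$ are negligible, and $|\lambda h'(\lambda)|=O((1+\lambda)h(\lambda))$.
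\end{proof}

In particular $\gamma=\Omega(\max\{d/n,1/d\})=\Omega(n^{-1/2})$. Also $\beta^*=\Omega(\ln n)$, and both $\beta^*$ and $\ln(n\gamma)/\gamma$ are at most
\[
k_*:=Cn\ln n/d^{t_*}\le d^3 .
\]

\begin{lemma}\label{lem:growth}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] Let $|S|\le d^3$ and $|S|d^t\le2\eps n$, with $t\ge1$ in the dense regime and $t\ge\sqrt{\ln n}$ in the sparse regime. Then for every $j$,
\[
|B_t(S)\cap V_j|=(1+O(\eps))\sum_{r\in S}x_r(M^t)_{\sigma(r),j}.
\]
\item[(b)] $|B_t(r)|=O(d^t)$ for all $r$ and $t$.
\item[(c)] $\diam(G)\le\Delta$, where $\Delta$ is the least integer with $d^\Delta\ge n\ln^{3/2}n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S$, and let $z_t$ be the row vector of community counts of $\partial_tS$. Reveal the edges at the nodes of $S$ one node at a time, stopping if a degree exceeds $Cd$. The number of edges that lead to $S$ or to a node already reached is dominated by a binomial variable of mean $O(|S|^2d^2/n)$. In the dense regime this mean is $O(\eps|S|d)$, and $\eps d\ge\ln^{3/2}n$. In the sparse regime it is $n^{-1+o(1)}$. So, except with probability $n^{-2|S|}$, the number is $O(\eps|S|d)$ in the first case and at most $3|S|$ in the second. Hence $z_1=\sum_{r\in S}g(r)+O(\eps|S|d)$.

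Let $t\ge2$, and suppose that $|B_{t-1}(S)|=O(|S|d^{t-1})$. After this ball is exposed, each entry of $z_t$ is binomial. Its mean is $1+O(|S|d^t/n)$ times the corresponding entry of $z_{t-1}M$. Since $\ln n=O(d)$, Chernoff's bound gives
\[
z_t=z_{t-1}M+O\Big(|S|d^t\big(|S|d^t/n+d^{-(t-1)/2}\big)\Big),
\]
except with probability $n^{-3|S|}$. The relative errors sum to $O(\eps)$, and $\|M^j\|=O(d^j)$. By induction,
\[
z_t=\sum_{r\in S}g(r)M^{t-1}+O(\eps|S|d^t).
\]
A union bound makes this hold for all $S$ at once. Part (a) follows from the concentration of $g(r)$ in the dense regime and from \eqref{eq:perron} in the sparse regime. Part (b) follows when $d^t\le2\eps n$. The degree bound gives one more step, after which (b) is trivial.

For (c), write $\Delta=t+t'+1$, with $t'=1$ in the dense regime and $t'=2$ in the sparse regime. Then $d^t\le\eps n$. Expose $B_t(u)$ and $B_{t'}(v)$. If they are disjoint, there are $\Omega(d^{\Delta-1})$ unexposed pairs between their boundaries. None of these is an edge with probability $\exp(-\Omega(d^\Delta/n))=o(n^{-2})$.
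\end{proof}

Note that $\Delta\le\tau+2$ in the dense regime and $\Delta\le\log_dn+3$ in the sparse regime.

We next sort nodes into \emph{types}. In the dense regime a type is a community, it has $x=1$, and every type is called \emph{common}. In the sparse regime a type is a community together with a vector $(g_1,\dots,g_c)$ of sum at most $Cd$. There are at most $d^{c+1}$ such types. We write $N_a$ for the expected number of nodes of type $a$, and call $a$ \emph{common} if $\ln N_a\ge\frac12\sqrt{\ln n}$. Common types have $x=\Theta(1)$. The functions $\lambda_t$ and $H$ extend to types, and we write $H(a,R)=\sum_{r\in R}H(a,r)$.

\begin{lemma}\label{lem:types}
Assume only \eqref{eq:model} and $\Omega(\ln n)\le d\le\ln^2n$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] Every type $a$ has at most $d^{c+2}N_a$ nodes. If $N_a\ge d^{c+10}$, it has at least $(1-d^{-2})N_a$ nodes.
\item[(b)] Every type $a$ that occurs has a common \emph{proxy} $a'$ in the same community, with $N_{a'}\ge N_a$ and $x_{a'}=x_a+O(\eps)$.
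\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound in (a) is Markov's inequality. Condition on whether two given nodes are adjacent. This shows that the probability that both have type $a$ is at most $1+O(d/n)$ times the product of the two marginals. The lower bound in (a) then follows from Chebyshev's inequality.

For (b), move each $g_l$ a fraction $\eps$ of the way to the mode of its binomial law, rounding toward the mode. These laws are log-concave, so $N_{a'}\ge N_a$ and
\[
\ln N_{a'}\ge(1-\eps)\ln N_a+(1-o(1))\eps\ln n .
\]
Now use $N_a\ge d^{-c-2}$, which follows from (a), and $\eps\ln n\ge\sqrt{\ln n}$.
\end{proof}

\section{Resolvability of Connected Random Networks}

\subsection{Separating a Pair}

For a type $b$ in the sparse regime, let $U_b$ be a uniformly random subset of $V$ with $g_l$ nodes in each $V_l$. Given $G$, put
\[
q_b(u,v):=\Prob\big(\Dbf(u,U_b)=\Dbf(v,U_b)\big).
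\]
The next lemma says that actual nodes of type $b$ do about as well as nodes with freshly drawn neighbors.

\begin{lemma}\label{lem:pool}
Assume only \eqref{eq:model}, that $\Omega(\ln n)\le d\le\ln^2n$, and that the maximum degree and the diameter are $O(d)$ w.h.p. Then w.h.p., for all $u\ne v$ and all $b$ with $N_b\ge d^{c+10}$, the proportion of nodes of type $b$ that tie $u,v$ is at most $q_b(u,v)+O(d^{-2})$.
\end{lemma}

\begin{proof}
Fix $u,v,b$ and $t\ge1$. Let $X_t$ count the nodes of type $b$ at distance exactly $t$ from both $u$ and $v$. Let $q_t$ be the probability that $\Dbf(u,U_b)=\Dbf(v,U_b)=t-1$. Put $m=\lfloor d^4\rfloor$, and let $J$ count the ordered $m$-tuples of distinct, pairwise nonadjacent nodes counted by $X_t$.

If $Y$ is such a tuple, then deleting $Y$ changes no ball of radius at most $t-1$ about $u$ or $v$. So $q_t$ can be computed from $G-Y$. The neighborhood of each node of $Y$ must be one of the sets that $q_t$ counts. Condition on $G-Y$, and sum over these neighborhoods and then over $Y$. Since $m^2d/n\to0$, we obtain
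\[
\E\big[J/(N_bq_t)^m\big]\le1+o(1),
\]
where $0/0$ is read as $0$. Therefore $J\le2n^4(N_bq_t)^m$, except with probability $n^{-4}$. The degree bound gives $J\ge(X_t-Cmd)_+^m$, and hence
\[
X_t\le(1+d^{-2})N_bq_t+Cd^5 .
\]
Take a union bound, sum over $t$, and apply Lemma~\ref{lem:types}(a).
\end{proof}

For $\lambda,\lambda'\ge0$ let $\delta(\lambda,\lambda')=e^{-\lambda}(1-e^{-\lambda'})+e^{-\lambda'}(1-e^{-\lambda})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
1-\delta(\lambda,\lambda')\le e^{-h(\lambda)-h(\lambda')}.
\end{equation}

\begin{lemma}\label{lem:pair}
The following holds w.h.p.\ for all $u\ne v$ and all common types $b$. Put $\bar H=H(u,b)+H(v,b)$. The proportion of nodes of type $b$ that tie $u,v$ is at most $e^{-(1-o(1))\bar H}$.

In the dense regime with $\theta=\infty$, moreover, the proportion at a distance other than $\tau+1$ from $u$ is $(1+o(1))H(u,b)$. The proportion that tie $u,v$ at a distance other than $\tau+1$ is $o(\bar H)$.
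\end{lemma}

\begin{proof}
Write $\lambda_t=\lambda_t(u,b)$, $\lambda_t'=\lambda_t(v,b)$, $\delta_t=\delta(\lambda_t,\lambda_t')$ and $S=\{u,v\}$. Then $\delta_t=O(\bar H)$. By \eqref{eq:cs} and Lemma~\ref{lem:H}(a), the first claim follows if the proportion that separate $u,v$ is at least $\delta_\tau+\delta_{\tau+1}-o(\bar H)$. When $d^{\tau+1}/n>\ln^2d$, the term $\delta_{\tau+1}$ is itself $o(\bar H)$.

In the sparse regime, let $t\in\{\tau,\tau+1\}$ satisfy $d^t/n\le\ln^2d$. The event $\Dbf(u,U_b)=t-1<\Dbf(v,U_b)$ says that $U_b$ misses $B_{t-1}(v)\cup B_{t-2}(u)$ but meets $B_{t-1}(S)$. By Lemma~\ref{lem:growth} and \eqref{eq:perron}, its probability is
\[
e^{-(1+O(\eps))\lambda_t'}-e^{-(1+O(\eps))(\lambda_t+\lambda_t')}\sim e^{-\lambda_t'}(1-e^{-\lambda_t}).
\]
These events, and those with $u$ and $v$ exchanged, are disjoint. Lemma~\ref{lem:pool} finishes this case, because $d^{-2}=o(\bar H)$.

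In the dense regime, expose $B_{\tau-1}(S)$, which has $o(n\bar H)$ nodes. The other nodes of $V_b$ have independent neighborhoods in this ball. By Lemma~\ref{lem:growth}, or directly if $\tau=1$, such a node lies in $B_\tau(u)$ with probability $(1+o(1))\lambda_\tau$. It lies in $B_\tau(v)$ with probability $(1+o(1))\lambda_\tau'$, and in both with probability $o(\bar H)$.

Next expose $B_\tau(S)$. Each of the remaining $(1-o(1))n_b$ nodes of $V_b$ has no neighbor in $B_\tau(u)$ with probability $e^{-\lambda_{\tau+1}}+o(H(u,b))$, and likewise for $v$. It has no neighbor in either ball with probability $e^{-\lambda_{\tau+1}-\lambda'_{\tau+1}}+o(\bar H)$. If $d^{\tau+1}/n\le\ln^2d$, these estimates follow from Lemma~\ref{lem:growth}. Otherwise the previous step leaves $\Omega(d^\tau)$ nodes of each ball in $\partial_\tau S$, and all three probabilities are $O(d^{-2})$.

Since $nH=\Omega(d)\gg\ln n$, Chernoff's bound turns these probabilities into proportions, with errors $o(\bar H)$, for all pairs at once. This gives the first and third claims. The same two steps with $S=\{u\}$ give the second.
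\end{proof}

\subsection{Collisions}

Let $W$ be a random set that contains each node independently, and put $\mu(A)=-\ln\Prob(W\cap A=\emptyset)$. Then $\mu$ is additive. We call $\mu(A)$ the \emph{mass} of $A$.

\begin{lemma}\label{lem:abstract}
Let $(A_r)_{r\in R}$ be disjoint subsets of a set $Z\subseteq V$. Let $R_0$ and $R_1$ be disjoint subsets of $R$, and let $C_r\subseteq V\setminus Z$ for $r\in R_1$. Let $\mathcal A$ be the event that $W\cap Z\subseteq\bigcup_rA_r$ and that $W$ meets every $C_r$. Suppose that, on $\mathcal A$, a vector $\Phi(W)=(\Phi_r(W))_{r\in R}$ has the following properties:
\begin{itemize}
\item for $r\in R_0$, the coordinate $\Phi_r$ takes at most $L$ values;
\item for $r\notin R_0$, it is determined by whether $W$ meets $A_r$.
\end{itemize}
Then two independent copies of $W$ both satisfy $\mathcal A$ and have the same $\Phi$ with probability at least
\[
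L^{-|R_0|}\exp\Big(-2\mu\Big(Z\setminus\bigcup_rA_r\Big)-2\sum_{r\in R}h(\mu(A_r))\Big)\prod_{r\in R_1}\big(1-e^{-\mu(C_r)}\big)^2 .
\]
\end{lemma}

\begin{proof}
The traces of $W$ on the sets $A_r$, on the rest of $Z$, and on $V\setminus Z$ are independent. Two copies agree on whether they meet $A_r$ with probability $e^{-2h(\mu(A_r))}$. The events $W\cap C_r\ne\emptyset$ are increasing, so they are positively correlated by Harris's inequality~\cite{Harris}. This gives the bound without the first factor for agreement outside $R_0$. The coordinates in $R_0$ split each outcome into at most $L^{|R_0|}$ parts. By the Cauchy--Schwarz inequality, this divides the sum of the squared probabilities by at most $L^{|R_0|}$.
\end{proof}

A \emph{probe} of type $a$ is the following random set $W$, drawn independently of $G$.
\begin{itemize}
\item In the dense regime, $W$ is the neighborhood of a new node of community $a$. We set $\ell=1$ and $\Phi_r(W)=\min\{\Dbf(r,W),\Delta-1\}$.
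\item In the sparse regime, $W$ is the union of the independent neighborhoods of new nodes, $g_l$ of them in community $l$. It models the second neighborhood of a node of type $a$. We set $\ell=2$ and $\Phi_r(W)=\Dbf(r,W)$.
\end{itemize}
Each node has mass $\Theta(d^\ell/n)$. Whenever Lemma~\ref{lem:growth}(a) applies to $B_{t-\ell}(S)$, it gives, with \eqref{eq:perron},
\begin{equation}\label{eq:mass}
\mu(B_{t-\ell}(S))=(1+O(\eps))\sum_{r\in S}\lambda_t(a,r).
\end{equation}

\begin{lemma}\label{lem:collide}
The following holds w.h.p.\ for every common type $a$ and every $R$ with $1\le|R|\le k_*$. Let $X$ be empty in the dense regime, and any set of at most $d^{30}$ nodes in the sparse regime. Two independent probes of type $a$ both avoid $X\cup B_{\tau-\ell}(R)$ and have the same $\Phi$ with probability at least $e^{-(2+o(1))H(a,R)}$.
\end{lemma}

\begin{proof}
Put $k=|R|$, $s=t_*-\ell$ and $Z=X\cup B_s(R)$. In both regimes,
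\begin{equation}\label{eq:small}
kd^s/n=O(\ln n/d^\ell)=O(d^{-1/2}).
\end{equation}
We apply Lemma~\ref{lem:abstract}. Errors $O(k/d)$ in the exponent are harmless, because $H(a,R)=\Omega(k\ln d/d)$. Note that $\mu(X)=o(1/d)$.

We first choose the sets $A_r$. If $\theta=\infty$, take them empty. Then $\mu(Z)\le\mu(X)+(1+o(1))\sum_rh(\lambda_\tau(a,r))$. If $\theta<\infty$, let $A_r$ consist of the nodes outside $X$ that are at distance exactly $s$ from $r$ and farther from all other landmarks. Compare \eqref{eq:mass} for $R$ with \eqref{eq:mass} for its single nodes. This gives
\[
\mu\Big(Z\setminus\bigcup_rA_r\Big)+\sum_r\big|\mu(A_r)-\lambda_{t_*}(a,r)\big|=O(\eps k).
\]
Here $h$ is Lipschitz and $H(a,R)=\Omega(k)$. In either case, the exponential factor in Lemma~\ref{lem:abstract} is at least
\begin{equation}\label{eq:low}
\exp\Big(-2\sum_rh(\lambda_{t_*}(a,r))-o(H(a,R))\Big),
\end{equation}
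and $\mathcal A$ implies the required avoidance.

If $d^{s+1}>\eps n$, then we are in the dense regime and $\Delta-1\le s+1$. We take $R_0=R_1=\emptyset$ and are done.

Otherwise let $\mu_r=\mu(B_{s+1}(r))$. It equals $(1+O(\eps))\lambda_{t_*+1}(a,r)$ and tends to infinity. Let $f_r=\mu(B_{s+1}(r)\cap Z)/\mu_r$. For every $S\subseteq R$,
\[
\sum_{r\in S}f_r\mu_r\le\mu(Z)+\sum_{r\in S}\mu_r-\mu(B_{s+1}(S)).
\]
If $|S|d^{s+1}\le2\eps n$, it follows from \eqref{eq:mass} that
\begin{equation}\label{eq:overlap}
\sum_{r\in S}f_r\le C(k/d+\eps|S|).
\end{equation}
Let $R'=\{r:f_r>\ln^{-2}d\}$. A subset of $R'$ of size $\lfloor2Ck\ln^2d/d\rfloor+1$ would meet the size condition, by \eqref{eq:small}, and would violate \eqref{eq:overlap}. So $R'$ is smaller than this. Then \eqref{eq:overlap} applies to $R'$ itself and gives $\sum_{r\in R'}f_r=O(k/d)$.

Take $R_0=\{r:f_r>1/2\}$, $R_1=R\setminus R_0$ and $C_r=B_{s+1}(r)\setminus Z$. Then $|R_0|=O(k/d)$. On $\mathcal A$, each coordinate takes $O(1)$ values, by Lemma~\ref{lem:growth}(c). For $r\in R_1$, the distance $\Dbf(r,W)$ is $s$ or $s+1$ according to whether $W$ meets $A_r$.

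It remains to bound $e^{-\mu(C_r)}=e^{-(1-f_r)\mu_r}$, which is $o(1)$ for $r\in R_1$. For $r\in R'$ it is at most $e^{-\mu_r}+f_r$, by convexity. For $r\notin R'$ it is at most $(1+o(1))e^{-\mu_r}+d^{-2}$. Similarly $e^{-\mu_r}\le(1+o(1))h(\lambda_{t_*+1}(a,r))+d^{-2}$. Hence
\[
\sum_{r\in R_1}e^{-\mu(C_r)}\le(1+o(1))\sum_rh(\lambda_{t_*+1}(a,r))+O(k/d).
\]
Together with \eqref{eq:low}, this proves the lemma.
\end{proof}

In the sparse regime we must pass from probes to actual nodes, with a failure probability small enough for a union bound over $R$. We plant many colliding pairs in a resolved graph, and show that the resulting graph can have arisen in only a few ways.

\begin{lemma}\label{lem:switch}
Assume only \eqref{eq:model}, that $\Omega(\ln n)\le d\le\ln^2n$, and that w.h.p.\ $|B_t(r)|=O(d^t)$ for all $r,t$ and $\diam(G)\le\log_dn+5$. Then w.h.p.\ there is no resolving set $R$ with $|R|\le d^3$ and no type $a$ with the following property. For every $X$ with $|X|\le d^{30}$, two independent probes of type $a$ have probability at least $Q:=d^{61}/N_a^2$ of avoiding $X$, lying at distance at least $\log_dn-5$ from $R$, and having the same $\Phi$.
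\end{lemma}

\begin{proof}
Fix $R$ and $a$. Let $\mathcal E$ be the event that $G$ satisfies the two stated bounds, that $R$ resolves $G$, and that the property holds. Put $m=\lfloor d^5\rfloor$.

A \emph{frame} $F$ is an ordered list of $2m$ disjoint stars on $V\setminus R$, in which each center and its leaves have the communities prescribed by $a$. Let $Y$ be its set of nodes. Let $\mathcal S_F$ be the event that the edges inside $Y$ are exactly those of the stars, and that the centers have no other edges. All frames have the same $\Prob(\mathcal S_F)$. Since $|Y|=n^{o(1)}$,
\begin{equation}\label{eq:frames}
\sum_F\Prob(\mathcal S_F)\sim N_a^{2m}.
\end{equation}
Given $G$ and $F$, form $G'$ as follows. Delete all edges at $Y$, insert the stars, and join each leaf to $V\setminus Y$ by fresh independent edges. Then $G'$ has the law of $G$ conditioned on $\mathcal S_F$. The second neighborhoods $W_1,\dots,W_{2m}$ of the centers are independent probes, restricted to $V\setminus Y$. Group them into $m$ consecutive pairs.

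Suppose that $\mathcal E$ holds and that $F$ is chosen uniformly. Distances and balls refer to $G$ unless we say otherwise. With probability $1-o(1)$ we have $\Dbf(Y,R)>\log_dn-12$, because $|Y|=O(d^6)$ and only $O(nd^{-9})$ nodes are closer to $R$. In that case no shortest path from a landmark to a node outside $B_{20}(Y)$ meets $Y$.

Reveal the pairs of probes in order. For each pair, apply the property with $X$ equal to the ball of radius $20$ about $Y$ and the earlier probes. Require also that both probes have at most $d^4$ nodes. This fails with probability at most $2e^{-d^4}\le Q/2$, and it keeps $|X|\le d^{30}$. So all pairs succeed with probability at least $(Q/2)^m$. Let $X'$ be the ball of radius $20$ about $Y$ and all the probes.

We claim that the $j$th center is then at distance $2+\Dbf(r,W_j)$ from each $r\in R$ in $G'$. A shortest path from $r$ to $W_j$ survives in $G'$, which gives one inequality. For the other, consider the first star entered by a path from $r$ to this center. If it is star $j$ or its partner, the path has length at least $2+\Dbf(r,W_j)$, because the two probes have the same $\Phi$. Otherwise the path must later travel in $G-Y$ between probes of different pairs, and its length exceeds $\log_dn+15$. This proves the claim, so paired centers have the same distance vector in $G'$.

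Nodes outside $X'$ keep their distance vectors. Their old shortest paths survive, and any path through $Y$ is too long. Call a node \emph{unresolved} if it shares its vector with another node. Since $R$ resolves $G$, at most $2|X'|\le2d^{30}$ nodes are unresolved in $G'$.

Let $\mathcal F_F$ be the event that $\mathcal S_F$ holds, all centers are unresolved, and at most $2d^{30}$ nodes are unresolved. By \eqref{eq:frames}, we have shown that
\[
\sum_F\Prob(\mathcal F_F)\ge(1-o(1))\,N_a^{2m}(Q/2)^m\,\Prob(\mathcal E).
\]
In any one graph, a frame satisfying $\mathcal S_F$ is determined by its centers. So the left side is at most $(2d^{30})^{2m}$, and $\Prob(\mathcal E)\le2(8/d)^m$. There are only $e^{O(d^4)}$ choices of $(R,a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}

Fix a small $\eta>0$.

\smallskip
\emph{The sparse regime.} Write $a'(u)$ for the proxy of the type of $u$. By Lemma~\ref{lem:H}(b), passing to proxies changes $H$ by a factor $1+o(1)$. By Lemma~\ref{lem:types},
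\begin{equation}\label{eq:sum}
\sum_uN_{a'(u)}^{-1-\eta/2}=o(1).
\end{equation}

Let $R$ be a resolving set with $|R|\le k_*$. Lemmas~\ref{lem:collide} and~\ref{lem:switch} give $H(a,R)\ge(1-o(1))\ln N_a$ for every common type $a$. Hence $H(u,R)\ge(1-o(1))\ln N_{a'(u)}$ for every node $u$. Taking $\mathbf k=(1+\eta)\mathbf 1_R$ in \eqref{eq:program} and using \eqref{eq:sum}, we get $\beta^*\le(1+\eta)|R|+o(1)$. This also holds when $|R|>k_*$, since $\beta^*\le k_*$.

Conversely, let $\mathbf k$ attain $\beta^*$, and let $k=\sum_r\mathbf k_r$. The second sum in \eqref{eq:program} is at most $d^3$, and a common type $a$ has at least $N_a/2$ nodes. So
\[
\sum_r\mathbf k_rH(u,r)\ge(1-o(1))\ln N_{a'(u)}\qquad\text{for every }u .
\]
Draw $\lceil(1+2\eta)k\rceil$ nodes independently with probabilities $\mathbf k_r/k$, and let $b_1,b_2,\dots$ be their proxies. Since $H=O(1)$, Chernoff's bound gives $\sum_jH(u,b_j)\ge(1+\eta)\ln N_{a'(u)}$, except with probability $e^{-\Omega(\sqrt{\ln n})}$ for each type of $u$. Fix a draw for which this holds for all $u$. For each $j$, choose a uniform node of type $b_j$ as a landmark. By Lemma~\ref{lem:pair}, the expected number of pairs tied by all landmarks is at most the square of the sum in \eqref{eq:sum}. Thus $\beta\le(1+2\eta)\beta^*+1$.

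\smallskip
\emph{The dense regime: the value of the program.} Put $k_0=\ln(n\gamma)/\gamma$, and let $\nu$ attain $\gamma$. We have $H(u,r)\sim H_{\sigma(u),\sigma(r)}$ and $\ln(n\gamma)\ge\frac13\ln n$. If total weight $(1+\eta)k_0$ is spread according to $\nu$, the second sum in \eqref{eq:program} is $o(1/\gamma)$. If the total weight is at most $(1-\eta)k_0$, some community $a$ has
\begin{equation}\label{eq:weak}
\sum_r\mathbf k_rH_{a,\sigma(r)}\le(1-\eta)\ln(n\gamma),
\end{equation}
and the second sum is at least $n^{\eta/7}k_0$. So $\beta^*\sim k_0$.

\smallskip
\emph{The dense regime: the lower bound.} Fix $R$ with $1\le|R|\le(1-\eta)k_0$, and choose $a$ satisfying \eqref{eq:weak} for $\mathbf k=\mathbf 1_R$. Let $p_0$ be the probability that a probe of type $a$ avoids $B_{\tau-1}(R)$. Let $Q$ be the probability that two independent probes, conditioned to avoid this ball, have the same $\Phi$. On the event of Lemmas~\ref{lem:growth} and~\ref{lem:collide},
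\begin{equation}\label{eq:many}
|B_{\tau-1}(R)|=o(n),\qquad np_0\ge np_0\sqrt Q\ge n^{\eta/7}k_0 .
\end{equation}

Expose $B_{\tau-1}(R)$, which determines $p_0$. Each other node of $V_a$ lies outside $B_\tau(R)$ independently, with probability at least $p_0$. So there are $\Omega(np_0)$ such nodes, except with probability $e^{-\Omega(np_0)}$. Now expose $B_\tau(R)$. Since $\Delta\le\tau+2$, the vector $\Phi(W)$ depends only on $W\cap B_\tau(R)$, and $Q$ is determined. The nodes of $V_a\setminus B_\tau(R)$ have independent neighborhoods in $B_\tau(R)$, each with the law of a conditioned probe. If $\diam(G)\le\Delta$, two of these nodes with the same $\Phi$ are tied by all of $R$.

Consider independent samples from a law $(\pi_j)$ with $\sum_j\pi_j^2=Q$. Since $\sum_j\pi_j^3\le Q^{3/2}$, Chebyshev's inequality shows that $\lceil C/\sqrt Q\rceil$ samples contain a repetition with probability at least $1/2$. Split our nodes into groups of this size. The probability that \eqref{eq:many} holds, $\diam(G)\le\Delta$ and $R$ is resolving is then $\exp(-\Omega(n^{\eta/7}k_0))$. A union bound over at most $n^{k_0}$ sets gives $\beta>(1-\eta)k_0$ w.h.p.

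\smallskip
\emph{The dense regime: the upper bound.} From each $V_b$ draw $\lceil((1+\eta)\nu_b+\eta)k_0\rceil$ independent uniform landmarks. By Lemma~\ref{lem:pair}, a given pair is tied by all of them with probability at most $(n\gamma)^{-2-2\eta+o(1)}$. This is $o(n^{-2})$ if $\gamma\ge n^{-\eta/4}$.

Suppose then that $\gamma<n^{-\eta/4}$, so that $\theta=\infty$. Call a node $u$ \emph{easy} if $H(u,b)>10\gamma/\eta$ for some $b$. A pair containing an easy node is tied by the $\eta k_0$ extra landmarks in $V_b$ with probability at most $n^{-3}$.

Call $u$ \emph{poor} if fewer than $\eta'\ln n$ of the draws are at a distance other than $\tau+1$ from $u$. The number of such draws is a sum of independent indicators with mean at least $(1+\eta-o(1))\ln(n\gamma)$. For a small enough $\eta'>0$, Chernoff's bound shows that $u$ is poor with probability at most $(n\gamma)^{-1-\eta/2}$. So there are $o(k_0)$ poor nodes w.h.p., and we make them landmarks too.

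Finally, let $u,v$ be neither easy nor poor. If all draws tie them, then at least $\eta'\ln n$ draws tie them at a distance other than $\tau+1$. By Lemma~\ref{lem:pair}, the expected number of such draws is $o(k_0\gamma)=o(\ln n)$. So this event has probability $o(n^{-2})$. We conclude that $\beta\le(1+(c+1)\eta+o(1))k_0$ w.h.p. \qed

\section{Resolvability of Single Community Networks at the Threshold}

In this section we prove Theorem~\ref{thm:at}, under its hypotheses. A type is now a degree $j=O(d)$, and $N_j\sim ne^{-d}d^j/j!$. Thus $\ln N_{xd}=(x(1-\ln x)+o(1))\ln n$, and $N_j\ge d^{11}$ for $20\le j\le d$.

Call a node \emph{light} if its degree is at most $d/10$. This has probability at most $n^{-0.6}$. First moments therefore show that w.h.p.\ all degrees lie in $[1,3d]$, light nodes are at mutual distance at least five, and the ball of radius two about each light node is a tree. We measure a node by the weight $y_u=|\partial_2u|/d^2$.

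\begin{lemma}\label{lem:window}
Fix $0<\zeta\le1/2$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] For all $u$, we have $y_u=\deg(u)/d+o(1)$ and $y_u=\Theta(\deg(u)/d)$.
\item[(b)] Let $|S|\le d^3$, and suppose that $S$ consists of light nodes or has average degree at least $d^\zeta$. If $t\ge2$ and $f:=d^t\sum_{r\in S}y_r/n\le1$, then
\[
|B_t(S)|=(1+O(d^{-\zeta/2}+f))\,fn .
\]
This applies to every set of one or two nodes.
\item[(c)] $|B_t(r)|=O(d^t)$ for all $r,t$, and $\diam(G)\le\log_dn+5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Chernoff's bound gives $|\partial_2u|=d\deg(u)+O(d\sqrt{\deg(u)})$ for all $u$. The neighbors of a light node are not light. These two facts give (a).

If $S$ consists of light nodes, then $|\partial_2S|=d^2\sum_{r\in S}y_r$. In the other case, the proof of Lemma~\ref{lem:growth} gives $|\partial_1S|=\sum_{r\in S}\deg(r)-O(|S|)$. Chernoff's bound then gives the same formula for $|\partial_2S|$, up to a factor $1+O(d^{-\zeta/2})$. In both cases $|\partial_2S|=\Omega(|S|d)$. Each later step of the exposure multiplies the size of the sphere by $d$. Except with probability $n^{-3|S|}$, the relative error at step $t\ge3$ is $O(d^{-(t-2)/2}+d^t\sum_{r\in S}y_r/n)$. Summing these errors proves (b) and the first part of (c).

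For the diameter, take $t+t'+1=\lfloor\log_dn\rfloor+5$ with $|t-t'|\le1$. The spheres $\partial_tu$ and $\partial_{t'}v$ have sizes $\Omega(d^{t-1})$ and $\Omega(d^{t'-1})$. As in Lemma~\ref{lem:growth}, they fail to be joined with probability $e^{-\Omega(d^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:at}]
\emph{The order of magnitude.} If $|R|\le\ln n$, then by Lemma~\ref{lem:window}(c) at least $n/2$ nodes have all their distances to $R$ in $[\log_dn-2,\log_dn+5]$. So $\beta=\Omega(\ln n)$.

Let $y\le4$ be a power of two, and consider the pairs with $y/2<y_u\le y$ and $y_v\le y_u$. Fix a small constant $\epsilon_0$. There are integers $t$ and $j\in[20,d]$ with $\epsilon_0/40\le jyd^t/n\le\epsilon_0$. By Lemma~\ref{lem:window}(b),
\[
|B_t(u)\setminus B_t(v)|\ge yd^t/4,\qquad |B_t(v)|\le2yd^t .
\]
A uniform $j$-set meets the first of these sets and misses the second with probability $\Omega(1)$. By Lemma~\ref{lem:pool}, a constant proportion of the nodes of degree $j$ separate $u,v$.

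We may assume $y=\Omega(1/d)$. By Lemmas~\ref{lem:types}(a) and~\ref{lem:window}(a), the number of nodes of weight at most $y$ is $n^{O(y\ln(8/y))}$. So $O(y\ln(8/y)\ln n)$ random nodes of degree $j$ separate all these pairs. Summing over $y$, we find that for any fixed $\xi\le4$,
\begin{equation}\label{eq:dyadic}
O(\xi\ln(8/\xi)\ln n)\text{ landmarks separate all pairs with }y_u,y_v\le\xi .
\end{equation}
Taking $\xi=4$ gives $\beta=O(\ln n)$.

From now on let $t=\lceil\log_dn\rceil$ and $d^t/n=d^\alpha$, and assume that $\zeta\le\alpha\le1-\zeta$.

\smallskip
\emph{The upper bound.} Fix $\eta,\xi>0$. Take a measure that satisfies \eqref{eq:kappa} and has mass at most $\kappa+\eta$. Add mass $\eta$ at $z=1$, and approximate the result by a finitely supported measure $\nu$ of no greater mass. For some $\epsilon_1>0$ we can arrange that
\[
\int h(xz)\,\nu(dz)-x(1-\ln x)\ \ge\
\begin{cases}2\epsilon_1,&\xi\le x\le4,\\ -\epsilon_1,&0<x<\xi .\end{cases}
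\]
For each atom $z$, draw $\lceil\nu(\{z\})\ln n\rceil$ uniform nodes of degree $j=\lfloor zd^{1-\alpha}\rfloor$. If $|S|\le2$, a uniform $j$-set misses $B_{t-1}(S)$ with probability $\exp(-z\sum_{u\in S}y_u)+o(1)$. By \eqref{eq:cs} and Lemma~\ref{lem:pool}, one draw ties $u,v$ with probability at most $e^{-h(y_uz)-h(y_vz)+o(1)}$. Group the nodes by degree and use Lemma~\ref{lem:types}(a). The expected number of pairs with $y_u\ge\xi$ that are tied by all draws is at most $n^{-2\epsilon_1+\epsilon_1+o(1)}=o(1)$. The other pairs are handled by \eqref{eq:dyadic}. Letting $\eta,\xi\to0$ gives $\beta\le(\kappa+o(1))\ln n$.

\smallskip
\emph{The lower bound.} Let $R$ be resolving, with $|R|=O(d)$, and put $z_r=y_rd^\alpha$. Choose $\Lambda\in[\ln d,d^{\zeta/4}]$ such that only $o(d)$ landmarks have $\Lambda<z_r\le\Lambda^2$. This is possible because the number of disjoint intervals of this form tends to infinity. Call $r$ \emph{small} if $z_r\le\Lambda$, and \emph{large} if $z_r>\Lambda^2$. Small landmarks are light, and large ones have degree at least $d^\zeta$.

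Take a probe of type $xd$, with $\xi\le x\le e-\xi$, and put $s=t-2$. Then $\mu(B_s(r))=(1+O(d^{-\zeta/2}))xz_r$. Given $X$ with $|X|\le d^{30}$, let $Z$ be the union of $X$, $B_{s-1}(R)$ and the balls $B_s(r)$ of the small landmarks. We have $\mu(X\cup B_{s-1}(R))=O(d^\alpha)=o(d)$ and $\mu(Z)=O(\Lambda d)$.

For small $r$, let $A_r$ be the part of $B_s(r)$ that lies in none of the other sets forming $Z$. For other $r$, let $A_r=\emptyset$. Lemma~\ref{lem:window}(b) gives
\[
\mu\Big(Z\setminus\bigcup_rA_r\Big)+\sum_{r\text{ small}}|\mu(A_r)-xz_r|=o(d).
\]
Let $T_r=B_{s+1}(r)$ for small $r$, and $T_r=B_s(r)$ for large $r$. Each $T_r$ has mass between $\Omega(\Lambda^2)$ and $O(\Lambda d)$. Call $r$ \emph{bad} if more than half of the mass of $T_r$ lies in $Z$.

Consider a family of bad landmarks, all small or all large, whose sets $T_r$ have total mass $O(\Lambda d)$. By Lemma~\ref{lem:window}(b), the union of these sets has $1-o(1)$ times that total mass. So the total is at most $3\mu(Z)$. Adding landmarks one at a time, we see that this bound holds for all bad landmarks of one kind together. Hence there are $O(d/\Lambda)$ bad landmarks.

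Let $R_0$ consist of the bad landmarks and those that are neither small nor large. Let $R_1=R\setminus R_0$ and $C_r=T_r\setminus Z$, so that $\mu(C_r)\to\infty$ for $r\in R_1$. On the event $\mathcal A$ of Lemma~\ref{lem:abstract}, a large $r\in R_1$ has $\Dbf(r,W)=s$. A small one has $\Dbf(r,W)=s$ or $s+1$ according to whether $W$ meets $A_r$. That lemma gives a collision probability of at least $\exp(-2\sum_rh(xz_r)-o(d))$. By Lemma~\ref{lem:switch},
\[
\sum_{r\in R}h(xz_r)\ge(x(1-\ln x)-o(1))\ln n .
\]
Since $\lambda h'(\lambda)$ is bounded, this extends from integer $xd$ to all $x\in[\xi,e-\xi]$.

So a measure of mass $(1+o(1))|R|/\ln n$, with atoms at the points $z_r$, satisfies \eqref{eq:kappa} on $[\xi,e-\xi]$. Add mass $C\xi$ at $1$, and mass $Cy\ln(8/y)$ at $1/y$ for each power of two $y\le2\xi$. The result satisfies \eqref{eq:kappa} on all of $(0,e)$. This shows that $\kappa$ is finite and that $|R|/\ln n\ge\kappa-O(\xi\ln(8/\xi))-o(1)$. Now let $\xi\to0$.
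\end{proof}

\section{Resolvability of Disconnected Random Networks}

A \emph{leg} at a node $w$ is a component of $G-w$ that is a path and is joined to $w$ by a single edge, at one of its ends. Let $T(G)$ be the number of path components, including isolated nodes, plus the sum of $(\text{number of legs at }w-1)_+$ over all nodes $w$ of degree at least three. For a tree with an edge, $T(G)$ is the metric dimension~\cite{HM,Slater}. The next lemma shows that this formula only needs $G$ to be locally a tree.

\begin{lemma}\label{lem:legs}
Let $G$ be any graph on $n$ nodes, and let $L$ be a positive even integer. Let $Y$ be the set of nodes $u$ such that $B_{6L}(u)$ spans a cycle. Then
\[
T(G)-1\le\beta(G)\le T(G)+2n/L+|Y| .
\]
\end{lemma}

\begin{proof}
A resolving set meets all but at most one of the legs at each $w$, and all but at most one of the components. This gives the lower bound.

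For the upper bound, take as landmarks one end of each path component, and the tips of all but one leg at each node of degree at least three. Add $Y$. In the components with more than $L$ nodes, add a maximal set of nodes at mutual distance greater than $L$. This \emph{net} has at most $2n/L$ nodes, because their balls of radius $L/2$ are disjoint.

Suppose that all landmarks tie $u\ne v$. Then $u\notin Y$, and some landmark lies within distance $L$ of $u$. So $v$ lies in the tree $B_{6L}(u)$, at an even distance at most $2L$ from $u$. Let $w$ be their midpoint. Consider the two branches at $w$ that contain $u$ and $v$. A landmark in either branch within distance $2L+1$ of $w$ would separate $u,v$.

If one branch has a node at distance $L+1$ from $w$, a net point within distance $L$ of that node is such a landmark. Otherwise both branches are whole components of $G-w$. If one is not a leg, it contains a node of degree at least three with two legs, and hence a landmark. If both are legs, one of their tips is a landmark. Each case is a contradiction.
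\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Let $\mathcal T$ be the branching process in which a node of community $i$ has a Poisson number of children in community $j$, with mean $M_{i,j}$. In the variables $b_j=e^{-d_j}(1+a_j)$, the linear system is a contraction, because $d_je^{-d_j}\le1/e$. So its solution is unique. The number $b_j$ is the probability that a node of community $j$ and its descendants form a finite path starting at that node. Hence the number of legs at a root of community $i$ is Poisson with mean $a_i$.

\smallskip
\emph{Bounded $d$.} We may assume that $M$ and the ratios $n_i/n$ converge. Then $G$ converges locally in probability to $\mathcal T$: for each fixed radius, the proportion of nodes with a given neighborhood tends to the corresponding probability in $\mathcal T$~\cite[Chapter~3]{Hofstad}. Lemma~\ref{lem:legs}, with $L\to\infty$ slowly, gives $\beta=T(G)+o(n)$.

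Legs and path components with more than $L$ nodes contribute at most $n/L$ to $T(G)$, and the degrees are uniformly integrable. So $T(G)/n$ can be computed in $\mathcal T$. Charging each nontrivial path component half to each end, a root of community $i$ contributes $e^{-d_i}(1+a_i/2)$ to the number of path components. The mean of $(\text{number of legs}-1)_+$ is $e^{-a_i}-1+a_i$. From this we subtract $e^{-d_i}a_i^2/2$, the probability that the root has degree two and two legs. The result is the stated formula, which is of order $n$.

\smallskip
\emph{The case $d\to\infty$.} Now $a_i=O(de^{-d_{\min}})$, so the formula is asymptotic to $I:=\sum_in_ie^{-d_i}$. By hypothesis $I\ge n^{\epsilon_0}$ for some $\epsilon_0>0$. By Chebyshev's inequality there are $(1+o(1))I$ isolated nodes, which gives the lower bound. We make them landmarks, and resolve the rest with $o(I)$ more.

Let $t_0$ be the least integer with $d^{t_0}\ge\ln^3n$. A neighbor $z$ of $w$ is \emph{rich} if at least $\ln^2n$ nodes lie at distance $t_0$ from $z$ in $G-w$. A node is \emph{weak} if it has at most two rich neighbors. Call $u$ \emph{exceptional} if $B_{3t_0+9}(u)$ spans a cycle, or if $u$ is weak and another weak node lies within distance two.

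The size of this ball has second moment $n^{o(1)}$. So the usual breadth-first coupling with $\mathcal T$ fails with probability $n^{-1+o(1)}$. In $\mathcal T$, the sum of $\phi$ over generation $t$, divided by $d^t$, is a martingale with variance $O(1/d)$. A child is therefore rich with probability $1-O(1/d)$. The number of rich children is Poisson with mean at least $d_{\min}-O(1)$, so it is at most two with probability $O(d^2e^{-d_{\min}})$.

Given a path of length one or two from the root, the other children of its two ends form independent Poisson processes. Summing over such paths shows that the root is exceptional with probability $O(d^6e^{-2d_{\min}})$. Thus $G$ has $o(I)$ exceptional nodes w.h.p. We make them landmarks too.

Let $u\ne v$ be neither isolated nor exceptional. If one of them is not weak, call it $u$ and put $w=u$. Otherwise $\Dbf(u,v)\ge3$, and we let $w$ be any neighbor of $u$. In both cases $w$ is not weak and is closer to $u$ than to $v$. One of its three rich branches in the tree $B_{3t_0+9}(u)$ contains neither $u$ nor $v$. Let $Z_t$ be the set of nodes of $\partial_t\{u,v\}$ that are strictly closer to $u$. We have shown that $|Z_t|\ge\ln^2n$ for some $t\le t_0+2$.

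Expose the balls about $\{u,v\}$ one level at a time. By Chernoff's bound, $|B_t(\{u,v\})|\le(Cd)^t\ln^2n$. A new node joins $Z_{t+1}$ when it has a neighbor in $Z_t$ and none in the rest of the sphere. So, while $(Cd)^{t+1}\ln^3n\le n$, the bound $|Z_t|\ge\ln^2n$ implies $|Z_{t+1}|\ge d|Z_t|/C$. Each of these steps fails with probability at most $n^{-3}$. Since $d\to\infty$, we have $C^{\log_dn}=n^{o(1)}$. Hence w.h.p.\ every such pair is separated by $n^{1-o(1)}$ nodes, and $\lceil n^{\epsilon_0/2}\rceil=o(I)$ random landmarks separate all of them.
\end{proof}

\section{Illustration on Particular Ensembles}

With one community the theorems give the following closed forms.

\begin{corollary}\label{cor:gnp}
Let $G=G_{n,p}$ and $d=np$.
\begin{enumerate}
\item[(a)] If $d>0$ is constant and $a=d/(e^d-d)$, then
\[
\beta(G)\sim n\Big[e^{-d}\Big(1+\frac{a-a^2}2\Big)+e^{-a}-1+a\Big].
\]
\item[(b)] Let $d=A\ln n$ with $A>1$ fixed, and let $\log_dn$ stay bounded away from the integers. If $y_A>1$ solves $A(y\ln y-y+1)=1$, then
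\[
\beta(G)\sim\frac{A}{y_A}\ln\Big(\frac{A}{A-1}\Big)\,\frac{n\ln n}{d^{\lfloor\log_dn\rfloor}}.
\]
\item[(c)] If $d=n^y$ with $y$ fixed and $1/(\tau+1)<y<1/\tau$ for an integer $\tau\ge1$, then
\[
\beta(G)\sim\tau y\,n^{1-\tau y}\ln n .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:below}. Part (c) is Theorem~\ref{thm:above} with $\gamma\sim d^\tau/n$.

In (b) we have $\tau=\lfloor\log_dn\rfloor$ and $H(u,r)\sim x_ux_rd^\tau/n$. So it is asymptotically optimal to put all the weight in \eqref{eq:program} on the largest $x_r$, which tends to $y_A$. Put $J(x)=1-A(x\ln x-x+1)$, so that $N_{xd}=n^{J(x)+o(1)}$. Take total weight $bn\ln n/(y_Ad^\tau)$. By Lemma~\ref{lem:types}(a), the second sum in \eqref{eq:program} is $o(1)$ if $b>\max_xJ(x)/x$, and is a positive power of $n$ if $b$ is less than this maximum. The maximum is attained at $x=1-1/A$ and equals $A\ln(A/(A-1))$.
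\end{proof}

For $d<1$, the limit in (a) was found in~\cite{MR}. In (b), the best landmarks have nearly maximum degree, and the last nodes to be resolved have degree about $d-\ln n$. The value there is $(\ln n)^{1+f+o(1)}$, where $f$ is the fractional part of $\log_dn$. It exceeds the value in Theorem~\ref{thm:at} by a power of $\ln n$, although the two densities differ only by the factor $A$.

When $\tau=1$, the value in (c) is $y$ times $-2\ln n/\ln(p^2+(1-p)^2)$. So for $p\to0$, the latter expression from~\cite[Section~4]{TL} is exact to first order only when $p=n^{-o(1)}$. For larger $\tau$, the adjacency bound used by MINE has order $n\ln n/d$, which exceeds the metric dimension by a factor of order $d^{\tau-1}$.

Community structure can change the exponent as well as the constant. Take two equal communities, with edge probability $(1+\vartheta)d/n$ within them and $(1-\vartheta)d/n$ between them, where $0<\vartheta<1$ is fixed. The entries of $M^{t-1}P$ are $(1\pm\vartheta^t)d^t/n$. By symmetry the landmarks should be split evenly, and
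\[
\gamma=\frac12\sum_{t\ge1}\Big[h\big((1+\vartheta^t)d^t/n\big)+h\big((1-\vartheta^t)d^t/n\big)\Big].
\]
If $d^m=(n\ln n)/m$ for a fixed integer $m\ge2$, then $\beta(G)=n^{(1-\vartheta^m)/m+o(1)}$. The Erd\H{o}s--R\'enyi graph of the same density has metric dimension $n^{1/m+o(1)}$.

\section{Conclusion and Future Directions}

Under \eqref{eq:model}, and a constant factor away from the connectivity threshold, we have determined the metric dimension of the SBM to first order. Above the threshold the proof also justifies the strategy behind MINE. Drawing prescribed numbers of random nodes from prescribed classes, and adding the few nodes left over, is asymptotically optimal once the numbers come from \eqref{eq:program}. The classes are the communities when $d\ge\ln^2n$. For logarithmic $d$ they must be refined by degree.

Our results do not cover the whole window $d_{\min}\sim\ln n$. When $\log_dn$ is very close to an integer, a landmark of bounded degree and its neighbors give strongly dependent information, and we do not know whether \eqref{eq:program} remains exact. Models whose community sizes or edge probabilities have different orders of magnitude are also not covered. Since the Information Content Heuristic~\cite{HSV} found the smallest sets in the experiments of~\cite{TL}, it would be useful to compare its output with the values obtained here.

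\end{document}
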